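# Single-stage Constrained Optimal Treatment Regimes with Many Covariates: The Exact Range of Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained optimal treatment regime maximizes the mean of a primary outcome while keeping the means of secondary outcomes below given bounds. Ruan (2017) studied asymptotic normality of its estimated index under linear outcome models, with a fixed number of covariates and a fixed positive barrier parameter. We remove both restrictions. Suppose there are $p\le n^{1-\eta}$ sub-Gaussian covariates with unknown law, and the secondary value functions have Hölder smoothness $s\ge2$. Without sparsity or knowledge of $s$, we estimate any linear functional of the index at the rate

$$n^{-1/2}+\{p/(n\log n)\}^{s/2},$$

and we prove that this rate is minimax for a coordinate. Under strict complementarity, a uniformly centered, root-$n$ asymptotically normal estimator exists if and only if $p=o(n^{1-1/s}\log n)$. With homoscedastic Gaussian errors, our estimator attains the information bound in this range. We also give its first-order expansion when strict complementarity fails.

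## 1 Introduction

A treatment that improves efficacy often raises toxicity or cost. Ruan [1] handles this conflict by maximizing one mean outcome over linear regimes, subject to bounds on the others. Theorem 2.5 of [1] asserts root-$n$ normality of a plug-in estimator about $\theta^*_\nu(\mu)$, the solution of a log-barrier approximation. The dimension $p$ and the barrier parameter $\mu>0$ are fixed there, so the constrained optimum itself is not covered. The stated covariance also needs repair. It uses the limit of a kernel variance that generally diverges when the primary treatment effect is nonzero on the decision boundary. It also omits the sampling error of the regression coefficients and of the constraints.

Other work on constrained regimes is mostly about values, regret and feasibility. Luedtke and van der Laan [2] and Qiu et al. [3] estimate the optimal value under a resource or cost constraint. Wang et al. [4], Sun [5] and Fuentes-Vicente et al. [6] learn regimes under risk or budget constraints. Feng et al. [7] derive limit laws for plug-in constrained allocation by the functional delta method. For solutions of estimated programs, King and Rockafellar [8] give a general limit theory and Kim [9] a recent causal one. These limit theorems keep the dimension fixed.

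The closest results in growing dimension concern a *known* smooth functional of a $p$-dimensional parameter. Koltchinskii and Li [10] obtain the rate $n^{-1/2}+(p/n)^{s/2}$ and show that it cannot be improved for general functionals of smoothness $s$. Chang and Kuchibhotla [11] use cross-fitted expansions, of logarithmic order for infinitely differentiable functionals. These results do not apply directly here. The value of a regime depends on the unknown covariate law, and its empirical version is discontinuous in the index.

We construct an estimator whose bias is nevertheless smaller than $(p/n)^{s/2}$ by the factor $(\log n)^{s/2}$. It covers every $\mu\ge0$ and any fixed number of constraints (Theorem 2.4). A matching lower bound gives the exact range of $p$ in which normal inference is possible, including the logarithm (Theorem 3.1).

Several ingredients are borrowed. The duality is the generalized Neyman–Pearson lemma [12]. Taylor expansions with independent base estimators come from the line of work in [10, 11], and logarithmic gains from polynomials of logarithmic degree go back to [13]. The lower bound combines oscillating perturbations, as in deconvolution [14], with a hidden non-Gaussian direction, as in [15].

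## 2 Methodology

### 2.1 Single-stage constrained optimal regimes

#### 2.1.1 Dataset and potential outcomes

We observe $n$ independent copies of $(X,A,Y)$. The covariate $X\in\mathbb R^p$ has first coordinate 1, the treatment is $A\in\{-1,1\}$, and $Y\in\mathbb R^J$ with $J\ge2$ fixed. As in [1], we assume consistency, no unmeasured confounding, positivity, and the linear model

$$Y_j=X^\top\alpha_j+A\,X^\top\beta_j+\varepsilon_j,\qquad E(\varepsilon\mid X,A)=0 .$$

The law of $(X,A)$ is unknown, and the errors may be heteroscedastic. Put

$$U=(X^\top,AX^\top)^\top,\qquad \gamma_j=(\alpha_j^\top,\beta_j^\top)^\top,\qquad \Sigma=E(UU^\top).$$

#### 2.1.2 The target

A regime $\pi:\mathbb R^p\to\{-1,1\}$ has values $V_j(\pi)=E\{X^\top\alpha_j+\pi(X)X^\top\beta_j\}$. Let $W=(V_2,\dots,V_J)^\top$. For the regime $\operatorname{sgn}(x^\top b)$ we write $V_j(b)$ and $W(b)$. Given bounds $\nu=(\nu_2,\dots,\nu_J)^\top$ and $\mu\ge0$, the problem is

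$$\max_\pi\ V_1(\pi)+\mu\sum_{j=2}^J\log\{\nu_j-V_j(\pi)\}\quad\text{subject to } W(\pi)\le\nu. \tag{1}$$

Logarithmic terms are omitted whenever $\mu=0$. That case is the original constrained problem, and $\mu>0$ is the barrier problem of [1].

### 2.2 Re-define the regime via duality

Let $B=(\beta_2,\dots,\beta_J)$ and $b(\lambda)=\beta_1-B\lambda$, where $\lambda=(\lambda_2,\dots,\lambda_J)^\top$. The dual function

$$D(\lambda)=\lambda^\top\nu+E\Big\{X^\top\Big(\alpha_1-\sum_{j\ge2}\lambda_j\alpha_j\Big)+|X^\top b(\lambda)|\Big\}$$

is convex. Call a pair $(\lambda,z)$ *complementary* if $\lambda\ge0$, $z\ge0$ and $\lambda_jz_j=\mu$ for every $j$.

**Lemma 2.1.** *If some regime is strictly feasible, then $D(\lambda)-\mu\sum_j\log\lambda_j$ has a minimizer over $\lambda\ge0$. Let $\lambda^*$ be any minimizer, put $b^*=b(\lambda^*)$ and $z^*=\nu-W(b^*)$, and suppose $\Pr(X^\top b^*=0)=0$. Then $(\lambda^*,z^*)$ is complementary, and $\pi^*(x)=\operatorname{sgn}(x^\top b^*)$ is the almost surely unique solution of (1) among all regimes.*

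The proof is in Appendix A. The index to be estimated is

$$\theta^*=\theta^*_\nu(\mu)=b^*/\|b^*\|.$$

### 2.3 Regularity conditions

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_r$ for the $L^r$ norm. Fix $L\ge1$, $s\ge2$ and $\eta\in(0,1/2]$. Throughout, $p\le n^{1-\eta}$.

- **B1. Moments.** $\|u^\top U\|_r\le L\sqrt r$ for all unit vectors $u$ and all $r\ge1$. Also $\Sigma\succeq I/L$, $E(\|\varepsilon\|^4\mid X,A)\le L$ and $\|\gamma_j\|\le L$.
- **B2. Decision boundary.** A minimizer $\lambda^*$ exists with $\|\lambda^*\|\le L$. For each $b$ in the ball $\mathcal B$ of radius $1/L$ about $b^*$, $X^\top b$ has a density bounded by $L$.
- **B3. Smoothness.** On $\mathcal B$, the functions $V_2,\dots,V_J$ have continuous derivatives of orders $1,\dots,\ell=\lfloor s\rfloor$, of operator norm at most $L$. Moreover, $\|\nabla^\ell V_j(b)-\nabla^\ell V_j(b')\|\le L\|b-b'\|^{s-\ell}$.
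- **B4. Nondegenerate constraints.** $H:=\nabla^2D(\lambda^*)=\nabla W(b^*)B\succeq I/L$.

B3 with $s=2$ corresponds to the twice differentiability assumed in [1]. B4 plays the role of its linear independence condition and makes $\lambda^*$ unique. The moment conditions in B1 are stronger than those in [1]. B2 implies $\|b^*\|\ge1/L$.

All limits are along arbitrary sequences of laws, bounds $\nu$ and barrier parameters $\mu$ satisfying B1–B4. The results are therefore uniform over this class. Put

$$q=\max(p,n^{1/4}),\qquad K=\lceil\log n\rceil,\qquad a_n=\Big(\frac{p}{n\log n}\Big)^{s/2}.$$

### 2.4 Consistency of an initial estimator

Let $T=\lceil4/\eta\rceil$. Split the data into samples $\mathcal I_0,\dots,\mathcal I_T$, each of size $n/\{(T+1)\log n\}$, and a main sample $\mathcal I_{T+1}$ containing the rest. We ignore rounding of sample sizes. Where a formula below is undefined, an event whose probability will tend to zero, the estimator may be set arbitrarily.

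Form $\widehat D$ from the least squares coefficients and the empirical covariate law of $\mathcal I_0$. Let $\lambda^{(0)}$ minimize $\widehat D(\lambda)-\mu\sum_j\log\lambda_j$ over $[0,L]^{J-1}$. With $\rho=(q/n)^{1/6}$ and coordinate vectors $e_j$, set

$$\widehat H_{jk}=\frac{\widehat D(\lambda^{(0)}+\rho e_j+\rho e_k)-\widehat D(\lambda^{(0)}+\rho e_j)-\widehat D(\lambda^{(0)}+\rho e_k)+\widehat D(\lambda^{(0)})}{\rho^2}.$$

**Lemma 2.2.** *Under B1–B4, $\|\lambda^{(0)}-\lambda^*\|+\|\widehat H-H\|=O_p(n^{-\eta/7})$.*

The proof is in Appendix B.

### 2.5 Estimation of the values of a regime

Fix an even $C^\infty$ function $\chi$ that is supported in $[-1,1]$ and equals 1 near zero. The kernel $\kappa(t)=(2\pi)^{-1}\int\chi(y)e^{ity}dy$ is a Schwartz function. It has integral one, and all its higher moments vanish.

Given a sample of size $3N$ and a constant $C_0$, define

$$S=\operatorname{sgn}*\kappa,\qquad S_h(t)=S(t/h),\qquad h^2=\frac{C_0\,q}{NK}.$$

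To estimate $W(b(\lambda))$, divide the sample into three folds of size $N$.

1. On fold 1, compute least squares estimates $\tilde\gamma_j=(\tilde\alpha_j,\tilde\beta_j)$ and the resulting estimate $\tilde b$ of $b(\lambda)$.

2. Divide fold 2 into $K$ equal blocks, and let $\hat b_1,\dots,\hat b_K$ be their least squares estimates of $b(\lambda)$. Put
$$\widehat S(x)=\sum_{k=0}^K\frac{S_h^{(k)}(x^\top\tilde b)}{k!}\binom Kk^{-1}\sum_{\substack{I\subseteq\{1,\dots,K\}\\|I|=k}}\ \prod_{i\in I}x^\top(\hat b_i-\tilde b). \tag{2}$$

3. For $j=2,\dots,J$, average $X^\top\tilde\alpha_j+\widehat S(X)X^\top\tilde\beta_j$ over fold 3.

Let $\widehat W(\lambda)$ be the mean of the results over the three cyclic orders of the folds. The inner sums in (2) are elementary symmetric polynomials, so together they take $O(K^2)$ operations per point.

The bandwidth is smaller than the regression noise level $\sqrt{q/N}$ by a factor of order $\sqrt{\log n}$. The expansion (2) removes the extra smoothing that this noise would otherwise cause.

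### 2.6 Asymptotic normality

#### 2.6.1 Limiting distribution of the estimated values

Let $\bar U=E(X^\top,\pi^*(X)X^\top)^\top$, and define $\zeta\in\mathbb R^p$ and $\psi=(\psi_2,\dots,\psi_J)^\top$ by

$$\zeta=(0,\ I_p)\,\Sigma^{-1}U\Big(\varepsilon_1-\sum_{j\ge2}\lambda_j^*\varepsilon_j\Big),$$

$$\psi_j=\{X^\top\alpha_j+\pi^*(X)X^\top\beta_j-V_j(b^*)\}+\bar U^\top\Sigma^{-1}U\varepsilon_j+\nabla V_j(b^*)^\top\zeta. \tag{3}$$

The three terms account for estimating the covariate law, the $j$th outcome model and the decision boundary.

**Lemma 2.3.** *Assume B1–B4, and let $C_0$ be a sufficiently large constant, depending only on $L$, $J$ and $\eta$. Suppose $cn/\log n\le N\le n$ for some $c>0$. If $\lambda$ is independent of the sample and $\lambda-\lambda^*=o_p(1)$, then*

$$\widehat W(\lambda)=W(b(\lambda))+\mathbb P\psi+O_p(h^s)+o_p(N^{-1/2}),$$

*where $\mathbb P$ averages over the $3N$ observations.*

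The proof is in Appendix C.

#### 2.6.2 Limiting distribution of the estimated index

For $t=1,\dots,T+1$, compute $\widehat W_t=\widehat W(\lambda^{(t-1)})$ on $\mathcal I_t$, and let $\lambda^{(t)}$ minimize

$$(\nu-\widehat W_t)^\top\lambda+\tfrac12(\lambda-\lambda^{(t-1)})^\top\widehat H(\lambda-\lambda^{(t-1)})-\mu\sum_j\log\lambda_j \tag{4}$$

over $\lambda\ge0$. Put $\hat\lambda=\lambda^{(T+1)}$. Finally, fit least squares separately on two halves of the full dataset, and let $\hat b^{[1]},\hat b^{[2]}$ be the two estimates of $b(\hat\lambda)$. Our estimator is

$$\hat\theta=\frac{(\hat b^{[1]}+\hat b^{[2]})/2}{(\hat b^{[1]\top}\hat b^{[2]})^{1/2}}.$$

The cross-product avoids a normalization bias of order $p/n$ and does not change the regime that is indexed. Every optimization in the procedure is convex.

For $\xi\in\mathbb R^{J-1}$, let $\Delta(\xi)$ be the unique $\delta$ for which $(\lambda^*+\delta,\ z^*+H\delta-\xi)$ is complementary. Put

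$$\Pi=I-\theta^*\theta^{*\top},\qquad m^*=\min_j(\lambda_j^*+z_j^*).$$

When $m^*>0$, also put

$$R=\operatorname{diag}\Big(\frac{\lambda_j^*}{\lambda_j^*+z_j^*}\Big),\qquad M=(RH+I-R)^{-1}R,\qquad \varphi=\frac{\Pi(\zeta-BM\psi)}{\|b^*\|}.$$

**Theorem 2.4.** *Assume B1–B4 and take $C_0$ as in Lemma 2.3. Let $u$ be any deterministic sequence of unit vectors, and let $\mathbb P_n$ be the full-sample average.*

*(a) For every sequence $\mu\ge0$,*

$$u^\top(\hat\theta-\theta^*)=\frac{u^\top\Pi\{\mathbb P_n\zeta-B\,\Delta(\mathbb P_n\psi)\}}{\|b^*\|}+O_p(a_n)+o_p(n^{-1/2}). \tag{5}$$

*In particular, the error is $O_p(n^{-1/2}+a_n)$. If $\mu=0$ and $\min_jz_j^*\ge1/L$, the term $O_p(a_n)$ can be dropped.*

*(b) Suppose $p=o(n^{1-1/s}\log n)$ and $\sqrt n\,m^*\to\infty$. Then $\sigma_u^2=E(u^\top\varphi)^2$ is bounded, and whenever $\sigma_u^2\to\sigma^2$,*

$$\sqrt n\,u^\top(\hat\theta-\theta^*)=\sqrt n\,\mathbb P_n(u^\top\varphi)+o_p(1)\ \xrightarrow{d}\ N(0,\sigma^2).$$

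*(c) Suppose $m^*>0$ and $\varepsilon\sim N(0,\Omega)$ independently of $(X,A)$, with $\Omega\succ0$. Then $\sigma_u^2$ is the semiparametric information bound for $u^\top\theta^*$ in the Gaussian linear model with unrestricted law of $(X,A)$.*

The proof is in Appendix D.

At $\mu=0$, the condition on $m^*$ is a weak form of strict complementarity. Since $m^*\ge2\sqrt\mu$, it holds automatically when $n\mu\to\infty$. Expansion (5) does not need it. For example, if $J=2$ and $\lambda^*=z^*=0$, then $\Delta(\xi)=\max(\xi,0)/H$, and the limit is generally not normal.

Part (b) also yields confidence intervals when $\sigma>0$. Compute the estimator on a fixed number $G\ge2$ of disjoint, equally sized groups. The group estimates are independent with a common normal limit, so the Student interval with $G-1$ degrees of freedom has asymptotically exact coverage, as in [16].

## 3 Lower bound

### 3.1 Design

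Let $p\ge J$ and $\mu\in[0,1]$, and take $\nu_j=\mu$ for every $j$. Write $X=(1,Z^\top)^\top$. Let $v$ be supported on the last $d=p-J+1$ coordinates of $Z$. With $\phi$ the standard normal density in the relevant dimension, the generative model $P_{v,\epsilon}$ is

$$\begin{aligned}
&Z\sim\phi(z)\{1+\epsilon\sin(\omega v^\top z)\},\qquad \omega^2=12\,n\log n/d,\\
&A\sim\text{Uniform}\{-1,1\},\qquad \varepsilon\sim N(0,I_J),\qquad \alpha_1=\dots=\alpha_J=0,\\
&\beta_j=e_{j-1}\quad(j\ge2),\qquad \beta_1=(0,v^\top)^\top+\sum_{j\ge2}\beta_j ,
\end{aligned} \tag{6}$$

where $Z$, $A$ and $\varepsilon$ are independent. For $J=2$ and $\mu=0$, the constraint says that at most half the patients may receive treatment 1.

We compare $\epsilon=0$ with $\epsilon=\omega^{1-s}$. The oscillation moves the optimal intercept by order $\omega^{-s}\asymp a_n$. The outcomes do not locate $v$ accurately enough for it to be detected.

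### 3.2 Summary of results

Let $\mathcal P_n$ consist of all laws that satisfy B1–B4 and $m^*\ge1/L$ for these $\nu$ and $\mu$. Let $\theta_1^*$ be the first coordinate of $\theta^*$. Call an estimator $\check\theta_1$ *uniformly asymptotically normal* if, along every sequence of laws in $\mathcal P_n$, the error $\sqrt n(\check\theta_1-\theta_1^*)$ is tight and all its weak limit points are centered normal, possibly degenerate.

**Theorem 3.1.** *Let $J\le p\le n^{1-\eta}$, and let $L$ be sufficiently large, depending only on $s$ and $J$.*

*(a) There is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\theta_1}\ \sup_{P\in\mathcal P_n}P\big\{|\check\theta_1-\theta_1^*|\ge c(n^{-1/2}+a_n)\big\}\ge\tfrac14 .$$

*(b) A uniformly asymptotically normal estimator exists if and only if $p=o(n^{1-1/s}\log n)$.*

The proof is in Appendix E. Since $\eta$ may be taken below $1/s$, the theorem covers both sides of the threshold.

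## 4 Conclusion

Normal inference for the index of a constrained optimal regime is possible exactly when $p=o(n^{1-1/s}\log n)$, over the class considered here. The restriction comes from the constraints: if $\mu=0$ and all constraints are slack by a fixed margin, Theorem 2.4(a) gives root-$n$ normality for all $p\le n^{1-\eta}$.

The results assume a correct linear outcome model and a fixed number of outcomes. They concern inference on the optimal index, and they do not assert that the fitted regime is feasible in a finite sample. We have not studied the practical choice of $C_0$.

## A Proof of Lemma 2.1

A strictly feasible $\pi_0$ gives $D(\lambda)\ge V_1(\pi_0)+\lambda^\top\{\nu-W(\pi_0)\}$. Hence $D-\mu\sum_j\log\lambda_j$ has compact sublevel sets in the orthant, and a minimizer exists.

Wherever $\Pr\{X^\top b(\lambda)=0\}=0$, dominated convergence gives $\nabla D(\lambda)=\nu-W(b(\lambda))$. The first-order conditions at $\lambda^*$ then say exactly that $(\lambda^*,z^*)$ is complementary.

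Let $\pi$ be feasible with slack $z=\nu-W(\pi)$. Then

$$\mu\sum_j\log(z_j/z_j^*)\le\lambda^{*\top}(z-z^*).$$

For $\mu>0$ this follows from $\log x\le x-1$. For $\mu=0$ it reads $0\le\lambda^{*\top}z$. The objective in (1) at $\pi$, minus its value at $\pi^*$, is therefore at most

$$V_1(\pi)-V_1(\pi^*)-\lambda^{*\top}\{W(\pi)-W(\pi^*)\}=E[\{\pi(X)-\pi^*(X)\}X^\top b^*].$$

This is negative unless $\pi=\pi^*$ almost surely. ∎

## B Preliminary bounds and proof of Lemma 2.2

Constants $c,C$ do not depend on $n$, $p$ or the law. We write $Pf$ for the mean of $f$ over a new observation, with all estimates held fixed.

### B.1 Moments and least squares

B1 and a union bound over a $1/2$-net of the sphere give $\big\|\,\|U\|\,\big\|_r\le C\sqrt{p+r}$. Let $X'$ be an independent copy of $X$. Conditioning on $X'$ for the second bound, we obtain

$$\big\|\,\|X\|\,\big\|_r\le C\sqrt q,\qquad \|X^\top X'\|_r\le C\sqrt{rq}\qquad(1\le r\le q). \tag{7}$$

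We also use the following consequence of [17, Remark 5.40]. Take $m\ge q$ independent copies of a vector of dimension at most $2q$, with bounded sub-Gaussian norm and second moment matrix $\Sigma$. With probability at least $1-2e^{-q}$, their empirical second moment matrix satisfies

$$\|\widehat\Sigma-\Sigma\|\le C\sqrt{q/m}. \tag{8}$$

**Lemma B.1.** *Consider least squares on $m\ge cn/\log^2n$ observations, with sample average $\mathbb P$.*

*(i) Given a design satisfying (8), $\hat\gamma_j-\gamma_j$ has mean zero and covariance at most $CI/m$.*

*(ii) Given such a design, for a deterministic unit vector $v$, the variable $v^\top\{\hat\gamma_j-\gamma_j-\mathbb P(\Sigma^{-1}U\varepsilon_j)\}$ has mean zero and variance at most $Cq/m^2$.*

*(iii) With probability tending to one, $\|\hat\gamma_j-\gamma_j\|^2\le Cq/m$, where $C$ depends only on $L$.*

*Proof.* We have $\hat\gamma_j-\gamma_j=\widehat\Sigma^{-1}\mathbb P(U\varepsilon_j)$. Given the design, $\mathbb P(U\varepsilon_j)$ is centered with covariance at most $C\widehat\Sigma/m$. On (8), $\|\widehat\Sigma^{-1}-\Sigma^{-1}\|\le C\sqrt{q/m}\to0$. This proves (i) and (ii).

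Expanding the square shows that $\|\mathbb P(U\varepsilon_j)\|^2$ has mean at most $Cp/m$ and variance at most $C(p^2/m^3+p/m^2)=o(q^2/m^2)$. Chebyshev's inequality proves (iii). ∎

### B.2 Proof of Lemma 2.2

Let $\mathbb P$ average over $\mathcal I_0$, and put $\tau_n=(q\log n/n)^{1/2}$. Symmetrization and the contraction inequality give

$$E\sup_{\|b\|\le1}\big|(\mathbb P-P)|X^\top b|\big|+E\|(\mathbb P-P)X\|\le C\tau_n.$$

With Lemma B.1(iii), this gives $\sup|\widehat D-D|=O_p(\tau_n)$ on any fixed bounded set of multipliers.

By B3, $\nabla^2D$ is Lipschitz on a fixed neighborhood of $\lambda^*$. By B4 and convexity, the function $D-\mu\sum_j\log\lambda_j$ exceeds its minimum on the orthant by at least $c\min(1,\|\lambda-\lambda^*\|^2)$. Hence $\|\lambda^{(0)}-\lambda^*\|=O_p(\tau_n^{1/2})$. It follows that

$$\|\widehat H-H\|=O_p(\tau_n/\rho^2+\rho+\tau_n^{1/2}).$$

Both bounds are $O_p(n^{-\eta/7})$, because $q/n\le n^{-\eta}$. ∎

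## C Proof of Lemma 2.3

### C.1 Smoothing bounds

For $k\ge1$, we have $S^{(k)}(t)=\pi^{-1}\int(iy)^{k-1}\chi(y)e^{ity}dy$. A direct bound, two integrations by parts, and the decay of $\kappa$ give, respectively,

$$|S^{(k)}(t)|\le C,\qquad |S^{(k)}(t)|\le\frac{Ck^2}{1+t^2},\qquad |S(t)-\operatorname{sgn}t|\le\frac C{1+t^2}, \tag{9}$$

with $C$ independent of $k$.

For $j\ge2$, let $V_{j,h}(b)=P\{X^\top\alpha_j+S_h(X^\top b)X^\top\beta_j\}$. If $\|b-b^*\|\le1/(2L)$, then

$$|V_{j,h}(b)-V_j(b)|\le Ch^s,\qquad \|\nabla V_{j,h}(b)-\nabla V_j(b)\|\le Ch,\qquad \|\nabla^2V_{j,h}(b)\|\le C. \tag{10}$$

To prove (10), put $\kappa_h(t)=\kappa(t/h)/h$. Let $\vartheta$ be an even smooth cutoff that equals 1 near zero and is supported in $|t|<1/(2L)$. Split $S_h$ as $\operatorname{sgn}*(\kappa_h\vartheta)+\operatorname{sgn}*\{\kappa_h(1-\vartheta)\}$.

Since $\kappa$ is Schwartz, the second part and its first two derivatives are uniformly $O(h^s)$. By B1, its contribution to each quantity in (10) is $O(h^s)$.

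Since $X$ contains an intercept, the first part contributes

$$\int\{V_j(b+te_1)-PX^\top\alpha_j\}\,\kappa_h(t)\vartheta(t)\,dt .$$

The kernel $\kappa_h\vartheta$ has mass $1+O(h^s)$. Its moments of orders $1,\dots,\ell$ are $O(h^s)$, and its absolute moment of any fixed order $r\ge0$ is $O(h^r)$. Taylor's theorem and differentiation under the integral, using B3, give (10).

### C.2 Proof

It suffices to treat deterministic sequences with $\lambda-\lambda^*\to0$. A result along all such sequences is uniform on shrinking neighborhoods, so the independent random case follows by conditioning.

Fix $j\ge2$ and one order of the folds. Write $b=b(\lambda)$, and let $\mathbb P_1,\mathbb P_2,\mathbb P_3$ be the fold averages. For large $n$, we have $n^{-1/2}\le h\le Cn^{-\eta/2}$ and $40K\le q$.

Condition on fold 1 and on the designs in fold 2, and write $E'$ for the conditional expectation. With probability tending to one, (8) holds in every block and $\max_k\|\tilde\gamma_k-\gamma_k\|^2\le Cq/N$. We work on this event. By Lemma B.1, the errors $g_i=\hat b_i-b$ are then conditionally independent and centered, with covariance at most $(CK/N)I$.

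**Step 1: an orthogonal expansion.** Let $F_x$ be the Taylor polynomial of $S_h$ of degree $K$ at $x^\top\tilde b$. As a function of $(x^\top\hat b_i)_{i\le K}$, expression (2) is symmetric, is affine in each argument, and equals $F_x$ on the diagonal. These properties determine it uniquely, since the elementary symmetric polynomials restrict to linearly independent monomials on the diagonal. We may therefore re-center it at $x^\top b$:

$$\widehat S=\sum_{k=0}^K\widehat S_k,\qquad \widehat S_k(x)=\frac{w_k(x)}{k!}\binom Kk^{-1}\sum_{|I|=k}\prod_{i\in I}x^\top g_i,\qquad w_k(x)=F_x^{(k)}(x^\top b).$$

Terms with different sets $I$ are orthogonal under $E'$. Use $\binom Kk\ge(K/k)^k$ and $k!\ge(k/e)^k$. For any conditionally fixed tensor $G$ of order $k\ge1$, with Frobenius norm $\|G\|_F$, we get

$$E'\Big\{\frac1{k!}\binom Kk^{-1}\sum_{|I|=k}\Big\langle G,\bigotimes_{i\in I}g_i\Big\rangle\Big\}^2\le\Big(\frac C{Nk}\Big)^k\|G\|_F^2. \tag{11}$$

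**Step 2: the coefficients.** Put $l=K+1-k$. Taylor's theorem and (9) give

$$|w_k(x)-S_h^{(k)}(x^\top b)|\le Ch^{-k}\,\frac{|x^\top(\tilde b-b)/h|^l}{l!}.$$

Using B1 and $\|\tilde b-b\|^2\le Cq/N$, we obtain

$$\|w_k-S_h^{(k)}(X^\top b)\|_4\le Ch^{-k}(\epsilon_0K/l)^{l/2}. \tag{12}$$

Here $\epsilon_0=C_1/C_0$, where $C_1$ depends only on $L$ and $J$ and is taken large enough for both (12) and (14) below. Choose $C_0$ so that $\epsilon_0\le\min(e^{-8}/2,\eta/8)$.

If $k\le K/2$, the right side of (12) is at most $Ch^{-k}(2\epsilon_0)^{K/4}\le Ch^{-k}n^{-2}$. Also, $(\epsilon_0K/l)^l\le e^{\epsilon_0K}$ for every integer $l\ge1$. Combining these facts with (9) and the density bound in B2 yields

$$\begin{aligned}
\|w_k\|_r&\le Ck^2h^{1/r-k}&&(1\le k\le K/2,\ 1\le r\le4),\\
\|w_k\|_4&\le Ch^{-k}e^{\epsilon_0K/2}&&(k>K/2).
\end{aligned} \tag{13}$$

For every $t>0$, the signs of $X^\top b$ and $X^\top b^*$ differ with probability at most $2Lt+C\|b-b^*\|/t$. With (9) and (12), this shows that $\|S_h(X^\top b)-\pi^*\|_4\to0$ and $\|w_0-\pi^*\|_4\to0$.

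**Step 3: the evaluation fold.** Apply (11) with $G=w_k(x)x^{\otimes k}$, followed by Hölder's inequality and (7). For $k\ge1$,

$$E'P(\widehat S_kX^\top\tilde\beta_j)^2\le C\|w_k\|_4^2\Big(\frac{Cq}{Nk}\Big)^k\le C\|w_k\|_4^2\,h^{2k}\Big(\frac{\epsilon_0K}k\Big)^k. \tag{14}$$

By (13), the terms with $k\le K/2$ sum to at most $CK^5h^{1/2}e^{\epsilon_0K}\le CK^5n^{-\eta/8}$. Each term with $k>K/2$ is at most

$$Ce^{\epsilon_0K}(2\epsilon_0)^{K/2}\le Cn^{-3}. \tag{15}$$

Let $\hat f=X^\top\tilde\alpha_j+\widehat SX^\top\tilde\beta_j$ and $f=X^\top\alpha_j+\pi^*X^\top\beta_j$. These bounds and Step 2 show that $\|\hat f-f\|_2=o_p(1)$. Fold 3 is independent of $\hat f$, so

$$\mathbb P_3\hat f=P\hat f+(\mathbb P_3-P)f+o_p(N^{-1/2}). \tag{16}$$

**Step 4: terms of order at least two in $P\hat f$.** By Jensen's inequality and (15), the terms with $k>K/2$ are negligible.

For $2\le k\le K/2$ and a conditionally fixed vector $v$, we bound a tensor norm using an independent copy of $X$:

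$$\begin{aligned}
\big\|P\{w_k(X)(X^\top v)X^{\otimes k}\}\big\|_F^2
&=E\{w_k(X)w_k(X')(X^\top v)(X'^\top v)(X^\top X')^k\}\\
&\le C\|v\|^2\,\|w_k\|_{20/19}^2\,(Ckq)^{k/2}.
\end{aligned}$$

The inequality uses Hölder exponents $20/19$, $40$, $40$, together with (7). By (11) and (13),

$$E'\{P(\widehat S_kX^\top v)\}^2\le C\|v\|^2k^4h^{19/10}(CK/\sqrt q)^k. \tag{17}$$

With $v=\tilde\beta_j$, the sum of (17) over $3\le k\le K/2$ is at most

$$Ch^{19/10}K^3q^{-3/2}\le CK^2N^{-1}h^{-1/10}q^{-1/2}\le CK^2N^{-1}n^{1/20-1/8}=o(N^{-1}).$$

For $k=2$, split $\tilde\beta_j$ into $\tilde\beta_j-\beta_j$ and $\beta_j$. For the first part, (17) gives $CK^2h^{19/10}/N=o(N^{-1})$. For the second part, (12) and (7) show that, for $k=1,2$,

$$\big\|P\{w_k(X^\top\beta_j)X^{\otimes k}\}-\nabla^kV_{j,h}(b)\big\|_F\le Cn^{-2}(\sqrt q/h)^k=o(1). \tag{18}$$

By (10), $\|\nabla^2V_{j,h}(b)\|_F^2\le Cp$. Thus (11) bounds the second moment of this part by $Cp/N^2=o(N^{-1})$. All terms with $k\ge2$ therefore sum to $o_p(N^{-1/2})$.

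**Step 5: terms of order one and zero.** The term of order one is $P\{w_1(X^\top\tilde\beta_j)X\}^\top\bar g$, where $\bar g=K^{-1}\sum_ig_i$. Testing against unit vectors and using Hölder's inequality gives

$$\|P\{w_1X^\top(\tilde\beta_j-\beta_j)X\}\|\le C\|w_1\|_{20/19}\sqrt{q/N}\le C\sqrt K\,h^{19/20}\to0.$$

By (18) and (10), the coefficient of $\bar g$ is therefore within $o(1)$ of $\nabla V_j(b^*)$. Since $\bar g$ has conditional covariance at most $CI/N$, replacing the coefficient costs $o_p(N^{-1/2})$.

Apply Lemma B.1(ii) in each block. The average of the $K$ independent remainders has conditional variance at most $CqK/N^2=o(N^{-1})$. Replacing $\lambda$ by $\lambda^*$ in the linear term also costs $o_p(N^{-1/2})$. The term of order one is thus

$$\mathbb P_2\{\nabla V_j(b^*)^\top\zeta\}+o_p(N^{-1/2}).$$

Let $\bar U_h=P(X^\top,S_h(X^\top b)X^\top)^\top$. This vector is deterministic, and $\|\bar U_h-\bar U\|\to0$ by Step 2. By (12), (10) and Lemma B.1, the term of order zero is

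$$\begin{aligned}
P(X^\top\tilde\alpha_j+w_0X^\top\tilde\beta_j)
&=V_{j,h}(b)+\bar U_h^\top(\tilde\gamma_j-\gamma_j)+O(n^{-2})\\
&=V_j(b)+\mathbb P_1(\bar U^\top\Sigma^{-1}U\varepsilon_j)+O(h^s)+o_p(N^{-1/2}).
\end{aligned}$$

Substitute these expressions into (16). Each of the three terms in (3) appears averaged over one fold. Averaging over the cyclic orders gives $\mathbb P\psi_j$. ∎

## D Proof of Theorem 2.4

### D.1 The complementarity map

The vector $\lambda^*+\Delta(\xi)$ exists and is unique, because it minimizes a strictly convex quadratic minus $\mu\sum_j\log\lambda_j$ on the orthant. Any two complementary pairs satisfy, coordinate by coordinate,

$$(\lambda_j-\lambda_j')(z_j-z_j')\le0. \tag{19}$$

Summing (19) and using B4 shows that $\Delta$ is $L$-Lipschitz. Clearly $\Delta(0)=0$.

Suppose $m^*>0$. With $\delta=\Delta(\xi)$ and $y=H\delta-\xi$, complementarity gives $\lambda_j^*y_j+z_j^*\delta_j=-\delta_jy_j$. Dividing by $\lambda_j^*+z_j^*$ yields

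$$(RH+I-R)\delta=R\xi+O(\|\xi\|^2/m^*).$$

If $(RH+I-R)x=0$, then $x_j(Hx)_j\le0$ for every $j$, which forces $x=0$. The pairs $(R,H)$ lie in a compact set on which this argument applies, so the inverse is uniformly bounded. Hence

$$\Delta(\xi)=M\xi+O(\|\xi\|^2/m^*),\qquad\|M\|\le C. \tag{20}$$

### D.2 Parts (a) and (b)

Put $\delta_t=\lambda^{(t)}-\lambda^*$ and $r_n=n^{-1/2}+a_n\le2n^{-\eta}$. The first-order conditions for (4) say that $(\lambda^{(t)},\,z^*+\widehat H\delta_t-\xi_t)$ is complementary, where

$$\begin{aligned}
\xi_t&=\widehat W_t-W(b^*)+\widehat H\delta_{t-1}\\
&=\{\widehat W_t-W(b(\lambda^{(t-1)}))\}+(\widehat H-H)\delta_{t-1}+O(\|\delta_{t-1}\|^2).
\end{aligned}$$

By (19) and Lemma 2.2, $\|\delta_t\|\le2L\|\xi_t\|$ with probability tending to one. The multiplier $\lambda^{(t-1)}$ is independent of $\mathcal I_t$. Lemmas 2.2 and 2.3 therefore give, by induction on $t\le T$,

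$$\|\delta_t\|=O_p\big(r_n\log^sn+n^{-(t+1)\eta/7}\big).$$

Since $(T+1)\eta/7>1/2$, we have $\|\delta_T\|=O_p(r_n\log^sn)$.

The main sample has size $n(1-o(1))$, and its bandwidth satisfies $h^s\le C(a_n+n^{-3/4})$. One more application of Lemma 2.3 gives

$$\xi_{T+1}=\mathbb P_n\psi+O_p(a_n)+o_p(n^{-1/2}).$$

Thus $\hat\delta=\delta_{T+1}$ is $O_p(r_n)$. It satisfies $\hat\delta=\Delta\{\xi_{T+1}-(\widehat H-H)\hat\delta\}$, so

$$\hat\delta=\Delta(\mathbb P_n\psi)+O_p(a_n)+o_p(n^{-1/2}). \tag{21}$$

It remains to normalize. Let $E_j^{[l]}$ be the error in the estimate of $\beta_j$ from half $l$. Then

$$\hat b^{[l]}=b^*-B\hat\delta+\Big(E_1^{[l]}-\sum_{j\ge2}\lambda_j^*E_j^{[l]}\Big)-\sum_{j\ge2}\hat\delta_jE_j^{[l]}.$$

By Lemma B.1, the inner product of $E_j^{[l]}$ with any bounded deterministic vector is $O_p(n^{-1/2})$. Independence of the halves gives $E_j^{[1]\top}E_k^{[2]}=O_p(\sqrt p/n)=o_p(n^{-1/2})$. With $y=\mathbb P_n\zeta-B\hat\delta$, Lemma B.1(ii) now gives

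$$\begin{aligned}
u^\top(\hat b^{[1]}+\hat b^{[2]})/2&=u^\top b^*+u^\top y+o_p(n^{-1/2}),\\
\hat b^{[1]\top}\hat b^{[2]}&=\|b^*\|^2+2b^{*\top}y+O_p(\|\hat\delta\|^2)+o_p(n^{-1/2}).
\end{aligned}$$

Consequently,

$$u^\top(\hat\theta-\theta^*)=u^\top\Pi y/\|b^*\|+O_p(\|\hat\delta\|^2)+o_p(n^{-1/2}),$$

and (21) proves (5). If $\mu=0$ and $\min_jz_j^*\ge1/L$, complementarity forces $\hat\lambda=\lambda^*=0$ and $\Delta(\mathbb P_n\psi)=0$ with probability tending to one. The term $O_p(a_n)$ then disappears. This proves (a).

Under the conditions of (b), $a_n=o(n^{-1/2})$. Also, (20) gives $\Delta(\mathbb P_n\psi)=M\mathbb P_n\psi+o_p(n^{-1/2})$. The variables $u^\top\varphi$ are centered and have uniformly bounded fourth moments. Lyapunov's theorem proves (b) when $\sigma>0$, and Chebyshev's inequality does so when $\sigma=0$.

### D.3 Part (c)

Fix the law. Multiply the covariate law by $1+tf(X)$, with $f$ bounded and centered, and replace the matrix $(\gamma_1,\dots,\gamma_J)$ by $(\gamma_1,\dots,\gamma_J)+t\Gamma$. The score is $\dot l=f(X)+U^\top\Gamma\Omega^{-1}\varepsilon$, and $E(\Sigma^{-1}U\varepsilon^\top\dot l)=\Gamma$.

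Use the subscript $t$ for quantities under this submodel. Then $b_t(\lambda^*)=b^*+tE(\zeta\dot l)$. The value $W_t(b)$ is a polynomial in $t$ whose coefficients are continuous at $b^*$. By (3),

$$W_t(b_t(\lambda))=W(b^*)-H(\lambda-\lambda^*)+tE(\psi\dot l)+o(|t|+\|\lambda-\lambda^*\|).$$

The convex dual functions converge locally uniformly to $D$, so $\lambda_t^*\to\lambda^*$. The Lipschitz property of $\Delta$ and (20) then give $\lambda_t^*-\lambda^*=tME(\psi\dot l)+o(t)$. Hence the derivative of $u^\top\theta_t^*$ at zero is $E(u^\top\varphi\,\dot l)$.

The variable $u^\top\varphi$ is a centered function of $X$ plus a regression score, so it lies in the $L^2$ closure of these scores. Changes in the propensity or in $\Omega$ leave $\theta^*$ unchanged, and their scores are orthogonal to $\varphi$. Thus $u^\top\varphi$ is the canonical gradient, and its variance is the information bound. ∎

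## E Proof of Theorem 3.1

### E.1 The laws belong to the class

Consider (6) with $1/2\le\|v\|\le2$ and $\epsilon\in\{0,\omega^{1-s}\}$. Since $\omega\to\infty$, the density of $Z$ eventually lies between $\phi/2$ and $2\phi$. This gives B1.

Let $b=(t,w)$ be within $1/8$ of $(0,v)$, and put

$$\bar w=w/\|w\|,\qquad \tau=t/\|w\|,\qquad a=v^\top\bar w,\qquad v_\perp=v-a\bar w.$$

Here $\|w\|\ge3/8$ and $a\ge3/10$. Thus $X^\top b$ has a bounded density. The four displayed maps have derivatives of each fixed order bounded independently of dimension.

When $\epsilon=0$, the secondary values are $V_2^0=2\Phi(\tau)-1$ and $V_j^0=2\phi(\tau)\bar w_{j-2}$ for $j\ge3$, where $\Phi$ is the normal distribution function. They are smooth, and $\nabla W^0(0,v)B=2\phi(0)\|v\|^{-1}I$.

In general, integrating over the Gaussian coordinates orthogonal to $w$ gives $V_j=V_j^0+2\epsilon\operatorname{Im}\Psi_j$, where

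$$\Psi_j=e^{-\omega^2\|v_\perp\|^2/2}\int_{-\tau}^\infty m_j(y)e^{i\omega ay}\phi(y)\,dy .$$

Here $m_2=1$, and $m_j(y)=y\bar w_{j-2}+i\omega(v_\perp)_{j-2}$ for $j\ge3$.

Apart from a possible factor $\bar w_{j-2}$ or $i$, each term of $\Psi_j$ has the form

$$G(\omega v_\perp)\;e^{-i\omega a\tau}\int_0^\infty e^{i\omega ay}f(y-\tau)\,dy .$$

The function $f(y)$ is $\phi(y)$ or $y\phi(y)$, and $G(x)$ is $e^{-\|x\|^2/2}$ or $x_{j-2}e^{-\|x\|^2/2}$. Derivatives of order $k$ of the first two factors are $O(\omega^k)$, uniformly in dimension. One integration by parts shows that derivatives of order $k$ of the integral in $(a,\tau)$ are $O(\omega^{k-1})$. Hence

$$\|\nabla^k(\epsilon\Psi_j)\|\le C_k\,\omega^{k-s}\qquad(k\ge0). \tag{22}$$

Over a distance $x$, the derivative of order $\ell$ therefore changes by at most $C\omega^{\ell-s}\min(1,\omega x)\le Cx^{s-\ell}$. This is the smoothness required in B3. Taking $k=1$ in (22) shows that the perturbation changes $\nabla W\,B$ by $o(1)$.

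We next locate the optimum. Set $\lambda_j=1$ for $j\ge3$, so that $b(\lambda)=(1-\lambda_2,v)$. By independence, $V_j=0$ for $j\ge3$, and these coordinates are complementary. The remaining equation is

$$\mu-V_2(1-\lambda_2,v)-\mu/\lambda_2=0. \tag{23}$$

On a fixed neighborhood of 1, its left side has derivative between two positive constants. At $\lambda_2=1$, integration by parts shows that it equals

$$-2\epsilon\int_0^\infty\sin(\omega\|v\|y)\phi(y)\,dy=-\frac{2\epsilon\,\phi(0)}{\omega\|v\|}\{1+O(\omega^{-1})\}.$$

So (23) has the root $\lambda_2^*=1$ if $\epsilon=0$, and a root with $\lambda_2^*-1\asymp\omega^{-s}$ otherwise. By convexity, this multiplier minimizes the dual objective. B2–B4 and $m^*\ge1/L$ follow for large $L$ and $n$. Since $\omega^{-s}\asymp a_n$, there is $c_1>0$ such that

$$\theta_1^*=0\ \text{ if }\epsilon=0,\qquad \theta_1^*\le-2c_1a_n\ \text{ if }\epsilon=\omega^{1-s}. \tag{24}$$

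### E.2 The two families cannot be distinguished

Suppose $d\to\infty$, and identify $v$ with a vector in $\mathbb R^d$. Fix a unit vector $v_0$, and give $v$ the prior $N(v_0,\varsigma^2I_d)$ with $\varsigma^2=1/(3n)$. Since $d=o(n)$, we have $1/2\le\|v\|\le2$ with prior probability tending to one. We show that the two mixtures of $P_{v,\epsilon}^{\otimes n}$ have total variation distance tending to zero.

Let $\mathbf Z$ be the $n\times d$ matrix of the last $d$ covariates. Apart from variables whose law does not involve $(v,\epsilon)$, the data are equivalent to $\mathbf Z$ and a response with conditional law $N(\mathbf Zv,I_n)$.

Let $\tilde v=v+\varsigma g$, where $g$ is an independent standard normal vector. On the event $\varsigma^2\|\mathbf Z\|^2\le1$, the response can be generated from $(\tilde v,\mathbf Z)$ as

$$\mathbf Z\tilde v+N(0,\ I_n-\varsigma^2\mathbf Z\mathbf Z^\top).$$

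The rows of $\mathbf Z$ are sub-Gaussian with second moment matrix at most $2I$. By (8), this event has probability tending to one, uniformly in $v$ and for both values of $\epsilon$. It therefore suffices to compare the two laws of $(\tilde v,\mathbf Z)$.

The law of $\tilde v$ is the same under both mixtures. Given $\tilde v$, the vector $v$ is normal with covariance $\varsigma^2I/2$. Let $v,v'$ be independent draws from this conditional law, so that $v-v'\sim N(0,\varsigma^2I)$. For standard normal $Z$,

$$E\{\sin(\omega v^\top Z)\sin(\omega v'^\top Z)\}=\tfrac12\big(e^{-\omega^2\|v-v'\|^2/2}-e^{-\omega^2\|v+v'\|^2/2}\big).$$

The conditional chi-square divergence between the two laws of $\mathbf Z$ therefore satisfies

$$1+\chi^2\le E\exp\big(n\epsilon^2e^{-\omega^2\|v-v'\|^2/2}\big),\qquad\epsilon=\omega^{1-s}.$$

The event $\|v-v'\|^2<\varsigma^2d/2$ has probability at most $e^{-d/16}$, by the chi-square lower tail bound. Outside it, $\omega^2\|v-v'\|^2/2\ge\log n$. Since $s\ge2$, we also have $n\epsilon^2\le n/\omega^2=d/(12\log n)$. Consequently,

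$$1+\chi^2\le e^{\epsilon^2}+\exp\Big(\frac d{12\log n}-\frac d{16}\Big)\to1,$$

uniformly in $\tilde v$. The total variation distance tends to zero. Hence any sequence of tests between the two families in (24) satisfies

$$\liminf_n\ \{\text{largest type I error}+\text{largest type II error}\}\ge1. \tag{25}$$

### E.3 Completion of the proof

**Part (a).** By passing to subsequences, we may treat two cases separately.

If $a_n\ge n^{-1/2}$, then $d\to\infty$. Apply (25) to the test that rejects when $\check\theta_1\le-c_1a_n$. By (24), under some law in $\mathcal P_n$ the estimation error is at least $c_1a_n$ with probability at least $1/2-o(1)$.

If $a_n<n^{-1/2}$, compare $P_{v_0,0}$ with the same model in which $Z$ has mean $n^{-1/2}v_0$. The secondary values become $V_j^0(t+n^{-1/2}w^\top v_0,\,w)$. The argument around (23) shows that this law lies in $\mathcal P_n$ and has $\theta_1^*\le-cn^{-1/2}$. The two samples have Kullback–Leibler divergence $1/2$, so their total variation distance is at most $1/2$ by Pinsker's inequality. Under one of the two laws, the error is at least $cn^{-1/2}/2$ with probability at least $1/4$.

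**Part (b).** The condition on $p$ is equivalent to $\sqrt n\,a_n\to0$. Sufficiency is Theorem 2.4(b).

For necessity, suppose $\sqrt n\,a_n\ge c_2>0$ along a subsequence, so that $d\to\infty$ there. Suppose also that $\check\theta_1$ is uniformly asymptotically normal. Use the same test, and choose from each family a law whose error probability is within $1/n$ of the largest. By (24), the two error probabilities are at most, respectively,

$$P\{\sqrt n(\check\theta_1-\theta_1^*)\le-c_1c_2\}\qquad\text{and}\qquad P\{\sqrt n(\check\theta_1-\theta_1^*)\ge c_1c_2\}.$$

Along a further subsequence, both scaled errors have centered normal limits. Each displayed probability then has upper limit strictly below $1/2$. This contradicts (25). ∎
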